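# On the minimal smallest singular value of subframes of symmetric frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balan and Wang conjectured that every real $(2n-1)\times n$ matrix with rows of norm at most 1 has an $n\times n$ submatrix whose smallest singular value is exponentially small in $n$. We prove a stretched exponential bound for all real or complex frames of this size that have a transitive symmetry group. If $N=2n-1$ and a group of invertible linear maps permutes the lines spanned by the rows transitively, then the minimal smallest singular value is at most $15\exp(-N^{1/4}/5)$. Moreover, it is zero unless the rows are, up to scalars, an orbit of a group of order $N$ with cyclic Sylow subgroups. For orbits of abelian groups of any order $N>n$, we obtain the bound $2\sqrt N\exp\big(-\frac12\sqrt{n(N-n)/(N-1)}\big)$, and we show that retaining $r<N-n$ further rows multiplies this bound by at most $e^{r/2}$. The proofs rest on an inequality between the trace of a symmetry and the smallest singular value of one explicit subframe. The conjecture itself remains open.

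*Mathematics subject classification (2020):* 15A18, 42C15, 20B25.

*Keywords and phrases:* Singular values, group frames, erasures, phase retrieval.

## 1. Introduction

Let $A$ be a real or complex $N\times n$ matrix, $N>n\geqslant2$, with nonzero rows $\mathbf a_1,\dots,\mathbf a_N$ of norm at most 1. Let $A_S$ be the submatrix formed by the rows indexed by $S$, and put

$$\tau_r(A)=\min_{|S|=n+r}\sigma_n(A_S),\qquad \tau(A)=\tau_0(A). \tag{1.1}$$

The number $1/\tau_r(A)$ is the worst amplification of noise when a signal is recovered from $n+r$ of its $N$ frame coefficients. We say that $A$ has *full spark* if $\tau(A)>0$.

Balan and Wang [2] showed that $\tau(A)$ governs the stability of real phase retrieval from the least possible number $N=2n-1$ of measurements. They conjectured that in this case

$$\tau(A)\leqslant C\beta^n \tag{1.2}$$

for absolute constants $C$ and $\beta<1$; see also [3, Conjecture 20]. The bounds for general frames in [2] and [15] are polynomial in $n$. Exponential decay is known for Gaussian and other random frames [19, 11, 21]. It is also known for frames made of consecutive Fourier frequencies [16, 4]. More generally, a Vandermonde matrix is badly conditioned unless its nodes are close to equally spaced on the unit circle [17].

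Liu [14] determined the frames that maximize $\tau(A)$ when $N=n+1$ and when $n=2$. They come from the regular simplex and the regular polygon. He also gave an equiangular frame of six vectors in $\mathbb R^4$ with $\tau(A)=0$. All three configurations have a transitive symmetry group, as do many of the explicit frames in use. This raises the question of how stable a symmetric frame can be in high dimensions.

We use the projective notion of symmetry, as in [7]. A permutation $g$ of $\{1,\dots,N\}$ is a *symmetry* of $A$ if there are an invertible linear map $T$ of $\mathbb C^n$ and nonzero scalars $w_i$ such that

$$T\mathbf a_i=w_i\mathbf a_{g(i)},\qquad i=1,\dots,N. \tag{1.3}$$

We then say that $T$ *implements* $g$. The frame is *transitive* if its symmetries form a transitive group. The maps $T$ need not be unitary, the rows need not have equal norms, and the frame need not be tight.

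The main result of this paper, Theorem 3.7, is that every transitive frame with $N=2n-1$ satisfies

$$\tau(A)\leqslant15\exp\left(-\tfrac15N^{1/4}\right). \tag{1.4}$$

Thus no family of transitive frames gives polynomially stable real phase retrieval from the least possible number of measurements. The same theorem shows that a transitive full spark frame of this size is, up to scalars, an orbit of a group of order $N$ with cyclic Sylow subgroups.

For orbits of abelian groups, which include all harmonic frames, we allow any $N$ and any $0\leqslant r<N-n$. Theorem 2.4 gives

$$\tau_r(A)\leqslant2\sqrt N\exp\left(\frac r2-\frac12\sqrt{\frac{n(N-n)}{N-1}}\right). \tag{1.5}$$

We know of no earlier superpolynomial bound that covers all harmonic frames. These results fall short of (1.2) in two respects: they assume symmetry, and the decay is stretched exponential.

In Section 2, we prove the trace inequality and deduce (1.5). In Section 3, we treat transitive frames, using Bender's theorem on involutions and the odd order theorem. Section 4 gives the consequences for signal recovery.

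## 2. On the minimal smallest singular value

We begin with a lemma on polynomials. It is a form of Carathéodory's coefficient inequality, of the kind used in proofs of the Erdős–Turán theorem [8].

**Lemma 2.1.** *Let*

$$F(z)=\prod_{j=1}^{\ell}(1-\overline{\lambda_j}z)\prod_{j=1}^{m}(1-\alpha_jz),$$

*where $|\lambda_j|=1$ and $\alpha_j\in\mathbb C$. Then*

$$\Big|\sum_{j=1}^{\ell}\lambda_j\Big|\leqslant m+2\log\max_{|z|=1}|F(z)|. \tag{2.1}$$

*Proof.* If $|\alpha|>1$ and $|z|=1$, then $|1-\alpha z|=|\alpha|\,|1-z/\overline\alpha|$. Replacing such an $\alpha_j$ by $1/\overline{\alpha_j}$ therefore decreases $|F|$ on the unit circle. So we may assume that all $|\alpha_j|\leqslant1$.

Put $L=\log\max_{|z|=1}|F(z)|$ and $p_h=\sum_j\overline{\lambda_j}^{\,h}+\sum_j\alpha_j^h$. By the maximum principle,

$$L-\log|F(z)|=L+\operatorname{Re}\sum_{h\geqslant1}\frac{p_h}{h}z^h$$

is nonnegative for $|z|<1$. On the circle $|z|=\rho<1$, this function has mean $L$ and first Fourier coefficient $\rho p_1/2$. Hence $\rho|p_1|\leqslant2L$. Let $\rho\to1$ and use $|\sum_j\alpha_j|\leqslant m$. $\square$

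The following inequality is the basis of all our estimates.

**Theorem 2.2.** *Let $g$ be a symmetry of $A$ all of whose cycles have the same length $q\geqslant2$. Suppose that $g$ is implemented by a map $T$ with $T^q=I$. If $0\leqslant r<N-n$ and $\tau_r(A)>0$, then*

$$|\operatorname{tr}T|\leqslant r+2\log\left(1+\frac{\sqrt q}{\tau_r(A)}\right). \tag{2.2}$$

*Proof.* Write $n+r=tq+s$ with $0\leqslant s<q$. Since $N>n+r$, the permutation $g$ has at least $t+1$ cycles.

Let $W$ be the span of the rows in $t$ of the cycles. This space is invariant under $T$. It is a quotient of the sum of $t$ copies of the regular representation of $\mathbb Z/q\mathbb Z$, by a subrepresentation of dimension $\nu=tq-\dim W$. A generator has trace zero in the regular representation, and its eigenvalues have modulus 1. Hence

$$|\operatorname{tr}(T|_W)|\leqslant\nu. \tag{2.3}$$

Let $\mathbf b_j$, $j\in\mathbb Z/q\mathbb Z$, be the rows of one further cycle, in cyclic order. Write $T^j\mathbf b_0=d_j\mathbf b_j$. Starting the cycle at $\mathbf b_i$ instead of $\mathbf b_0$ replaces $d_j$ by $d_{i+j}/d_i$. By starting where $|d_i|$ is least, we may assume that

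$$|d_j|\geqslant1\quad\text{for all }j. \tag{2.4}$$

Let $S$ index the rows of the first $t$ cycles together with $\mathbf b_1,\dots,\mathbf b_s$. Then $|S|=n+r$, so $\sigma:=\sigma_n(A_S)\geqslant\tau_r(A)$. Since $\|\mathbf b_0\|\leqslant1$, the vector $-\mathbf b_0$ is a combination of these rows whose coefficient vector has norm at most $1/\sigma$. Thus

$$\mathbf b_0+\sum_{j=1}^sx_j\mathbf b_j\in W,\qquad\sum_{j=1}^s|x_j|^2\leqslant\sigma^{-2}.$$

Define $F(z)=1+\sum_{j=1}^s(x_j/d_j)z^j$. Then $F(T)\mathbf b_0\in W$, and (2.4) gives

$$\max_{|z|=1}|F(z)|\leqslant1+\sqrt q/\sigma. \tag{2.5}$$

Let $\overline T$ be the operator induced by $T$ on $\mathbb C^n/W$. This space has dimension

$$\ell=n-tq+\nu=s-(r-\nu).$$

The rows indexed by $S$ span $\mathbb C^n$, so the image of $\mathbf b_0$ is a cyclic vector for $\overline T$. It is annihilated by $F(\overline T)$. Therefore the characteristic polynomial of $\overline T$ divides $F$.

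The eigenvalues of $\overline T$ have modulus 1, and the remaining factor of $F$ has degree at most $s-\ell=r-\nu$. Lemma 2.1 and (2.5) now give

$$|\operatorname{tr}\overline T|\leqslant r-\nu+2\log(1+\sqrt q/\sigma).$$

Adding (2.3) proves (2.2). $\square$

**Remark 2.3.** The smallest singular value of a square matrix is at most the norm of any row, so $\tau(A)\leqslant1$. For $r=0$, inequality (2.2) therefore implies

$$\tau(A)\leqslant2\sqrt q\,e^{-|\operatorname{tr}T|/2}. \tag{2.6}$$

A stable frame can thus have such symmetries only with small trace. On the other hand, orthogonality of characters forces some trace to be large. This is the averaging argument behind the Welch bound [20] and Roth's discrepancy theorem [18].

**Theorem 2.4.** *Let $\pi$ be a representation on $\mathbb C^n$ of an abelian group $B$ of order $N$. Suppose that the rows of $A$ are nonzero multiples of the vectors $\pi(g)\mathbf v$, $g\in B$, and have norm at most 1. Put $\mu=\frac1n\max_{g\neq1}|\operatorname{tr}\pi(g)|$. Then, for $0\leqslant r<N-n$,*

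$$\tau_r(A)\leqslant2\sqrt N\,e^{(r-n\mu)/2}\leqslant2\sqrt N\exp\left(\frac r2-\frac12\sqrt{\frac{n(N-n)}{N-1}}\right). \tag{2.7}$$

*Proof.* Let $m_\chi$ be the multiplicity of the character $\chi$ in $\pi$. These are nonnegative integers with sum $n$. By orthogonality,

$$\sum_{g\neq1}|\operatorname{tr}\pi(g)|^2=N\sum_\chi m_\chi^2-n^2\geqslant n(N-n).$$

This proves the second inequality.

For the first, assume $\tau_r(A)>0$ and choose $g\neq1$ with $|\operatorname{tr}\pi(g)|=n\mu$. Let $q$ be its order. Translation by $g$ is a symmetry with all cycles of length $q$, and it is implemented by $\pi(g)$. Since $q\leqslant N$ and $\tau_r(A)\leqslant\sqrt N$, Theorem 2.2 gives

$$n\mu\leqslant r+2\log\big(2\sqrt N/\tau_r(A)\big).\qquad\square$$

**Remark 2.5.** A harmonic frame has rows $n^{-1/2}(\chi(g))_{\chi\in\Lambda}$, where $\Lambda$ is a set of $n$ characters of $B$. For such a frame, $\mu$ is the coherence, that is, the largest modulus of an inner product of two distinct rows. So (2.7) gives fully exponential decay for harmonic frames with $N=2n-1$ whose coherence is bounded away from zero.

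## 3. Transitive frames in the projective spaces

Throughout this section $N=2n-1$. Until Theorem 3.7, we also assume that $A$ has full spark. A permutation group is *semiregular* if no element other than the identity has a fixed point, and *regular* if it is also transitive. Our aim is to find a large cyclic semiregular group of symmetries.

**Lemma 3.1.** *The symmetry group of $A$ has a linear representation $\pi$ on $\mathbb C^n$ such that $\pi(g)$ implements $g$ for every symmetry $g$.*

*Proof.* If $T$ implements the identity, then every row is an eigenvector of $T$. By full spark, $\mathbf a_{n+1}$ has no zero coordinate in the basis $\mathbf a_1,\dots,\mathbf a_n$. So $T$ is a scalar. Hence the map implementing a given symmetry is unique up to a scalar.

For $T$ as in (1.3), let $M_T$ be the $N\times N$ matrix with $M_Te_i=w_ie_{g(i)}$, and put

$$\delta(T)=(\det T)^2/\det M_T.$$

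The function $\delta$ is multiplicative, and $\delta(cT)=c^{2n-N}\delta(T)=c\,\delta(T)$. Thus each symmetry $g$ has exactly one implementing map $\pi(g)$ with $\delta(\pi(g))=1$, and $\pi$ is a homomorphism. $\square$

We keep this representation $\pi$ for the rest of the section. The next lemma is related to the observation of Alexeev, Cahill and Mixon [1] that the frequencies of a full spark harmonic frame are evenly distributed modulo every divisor of $N$.

**Lemma 3.2.** *If $B$ is an abelian semiregular group of symmetries of order $b>1$, then*

$$\sum_{g\in B,\ g\neq1}|\operatorname{tr}\pi(g)|^2=\frac{b^2-1}{4}. \tag{3.1}$$

*Proof.* The number of orbits of $B$ is odd, say $2t+1$. Then $n=tb+s$ with $s=(b+1)/2$.

The rows in $t$ of the orbits form a basis of an invariant subspace $W$. For $g\neq1$, the matrix of $\pi(g)|_W$ in this basis has zero diagonal. The quotient $\mathbb C^n/W$ has dimension $s$ and is spanned by one further orbit. It is therefore a quotient of the regular representation, and so a sum of $s$ distinct characters. By orthogonality, the left side of (3.1) equals $bs-s^2=(b^2-1)/4$. $\square$

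This already handles groups that act without fixed points, with any number of orbits. The standard facts about finite groups used below can be found in [10].

**Theorem 3.3.** *Let $A$ have full spark, with $N=2n-1$ rows of norm at most 1. Let $Q$ be a semiregular group of symmetries of order $M$. Then every Sylow subgroup of $Q$ is cyclic, and*

$$\tau(A)\leqslant15\exp\left(-\tfrac15\sqrt{M/E}\right),\qquad E=\min\big\{\sqrt M,\ \gcd(M,\varphi(M))\big\}, \tag{3.2}$$

*where $\varphi$ is Euler's function.*

*Proof.* The order $M$ divides $N$, so it is odd. Suppose that $Q$ contains a subgroup $B\cong(\mathbb Z/p\mathbb Z)^2$. The nonidentity elements of $B$ are partitioned among its $p+1$ subgroups of order $p$. Applying (3.1) to $B$ and to each of these subgroups gives

$$p^4-1=(p+1)(p^2-1),$$

which is false. For odd $p$, a $p$-group with no such subgroup is cyclic. Hence all Sylow subgroups of $Q$ are cyclic.

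By the theorem of Hölder, Burnside and Zassenhaus, $Q$ is then a semidirect product $C_a\rtimes C_b$ of cyclic groups of coprime orders $a$ and $b$. Let $d$ be the order of the image of $C_b$ in $\operatorname{Aut}(C_a)$. Then $d$ divides both $b$ and $\varphi(a)$. So $d$ divides $\gcd(M,\varphi(M))$, and $d\leqslant\min(a,b)\leqslant\sqrt M$. The product of $C_a$ with the kernel of the action is a cyclic group of order

$$q=M/d\geqslant M/E.$$

If $q=1$, then (3.2) is trivial. Otherwise, (3.1) gives an element $g\neq1$ of this cyclic group with $|\operatorname{tr}\pi(g)|^2\geqslant(q+1)/4$. All cycles of $g$ have length equal to its order, which is at most $q$. By (2.6),

$$\tau(A)\leqslant2\sqrt q\,e^{-\sqrt q/4}\leqslant15e^{-\sqrt q/5},$$

because $2xe^{-x/20}\leqslant40/e<15$ for $x\geqslant0$. $\square$

A transitive permutation group need not contain a regular subgroup. We shall show that in our setting it does. The first step is to restrict the fixed points of a symmetry.

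**Lemma 3.4.** *Let $n\geqslant3$, and let $g$ be a symmetry of prime order $p$. If $p=2$, then $g$ has exactly one fixed point. If $p$ divides $N$, then $g$ has none.*

*Proof.* Suppose that $g$ has $f$ fixed points and $k\geqslant1$ cycles of length $p$, so that $N=kp+f$. If $p=2$, then $f$ is odd. If $p$ divides $N$, then $p\geqslant3$, $p$ divides $f$, and $p$ does not divide $n$. In both cases it suffices to rule out $f\geqslant3$. So assume $f\geqslant3$, and put

$$T=\pi(g),\qquad t=\min\{k,\lfloor(n-1)/p\rfloor\},\qquad s=n-tp\geqslant1.$$

We claim that $s<f$. If $t=k$, this follows from $n<N$. Otherwise $s\leqslant p$. Then $s\leqslant2<f$ when $p=2$, and $s<p\leqslant f$ when $p$ divides $N$.

The fixed rows are eigenvectors of $T$. Any $s$ of them, together with the rows of $t$ cycles, form a basis. So the sum of the eigenvalues of any $s$ fixed rows equals $\operatorname{tr}T$. Since $1\leqslant s<f$, all fixed rows have the same eigenvalue $\lambda$.

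The same basis shows that $\lambda$ has multiplicity $t+s$, while every other $p$-th root of unity has multiplicity $t$. As $T$ is not a scalar, $t\geqslant1$.

Now take all $f$ fixed rows and the rows of $t-1$ cycles. On their span, each eigenvalue other than $\lambda$ has multiplicity at most $t-1$. The span is therefore a proper subspace, and by full spark these rows are independent. Comparing multiplicities of $\lambda$ gives $f+t-1\leqslant t+s$, that is,

$$f\leqslant s+1. \tag{3.3}$$

If $t=k$, then (3.3) gives $N\leqslant n+1$, contrary to $n\geqslant3$. If $t<k$, then $t+1$ cycles contain at least $n$ rows and span $\mathbb C^n$. Every eigenvalue then has multiplicity at most $t+1$. So $s=1$, and (3.3) gives $f\leqslant2$, again a contradiction. $\square$

Next we exclude doubly transitive groups. They would make the frame an equiangular tight frame for a suitable inner product, and we use an integrality argument familiar from that subject; compare [13].

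**Lemma 3.5.** *If $n\geqslant3$, then no group of symmetries of $A$ is doubly transitive.*

*Proof.* Suppose that $G$ is such a group, and give $\mathbb C^n$ a $\pi(G)$-invariant inner product. Let $\mathbf u_1$ be a unit multiple of $\mathbf a_1$. Put $\mathbf u_i=\pi(g_i)\mathbf u_1$, where $g_i(1)=i$ and $g_1=1$. For each $g\in G$, the vector $\pi(g)\mathbf u_i$ is a multiple of $\mathbf u_{g(i)}$. The multiplier is an eigenvalue of $\pi(g_{g(i)}^{-1}gg_i)$, and hence a root of unity.

For each pair $i\neq j$, fix an element of $G$ sending $(1,2)$ to $(i,j)$. These elements determine a matrix $J$, with zero diagonal and roots of unity elsewhere, such that the matrix of any invariant sesquilinear form on the vectors $\mathbf u_i$ lies in the span of $I$ and $J$.

In particular, the Gram matrix is $\Gamma=I+\gamma J$, and $\gamma\neq0$ because $N>n$. The frame operator of the $\mathbf u_i$ commutes with $\pi(G)$, so $\Gamma^2$ also lies in the span of $I$ and $J$, which is the span of $I$ and $\Gamma$. Since $\Gamma$ is singular, $\Gamma^2$ is a multiple of $\Gamma$. Thus the $n$ nonzero eigenvalues of $\Gamma$ all equal $N/n$. Computing $\operatorname{tr}\Gamma^2$ gives

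$$|\gamma|^2=\frac{N-n}{n(N-1)}=\frac1{2n}.$$

The number $\theta=(N/n-1)/\gamma$ is an eigenvalue of $J$, so it is an algebraic integer. Hence the rational number

$$\theta\overline\theta=\frac{2(n-1)^2}{n}$$

is an integer. This forces $n$ to divide 2, a contradiction. $\square$

We use the following theorem of Bender [5]. Let $G$ be a finite transitive permutation group of even order in which every involution fixes exactly one point. Then one of the following holds.

* (a) The Sylow 2-subgroups of $G$ are cyclic or generalized quaternion.
* (b) There are normal subgroups $K\leqslant L$ of $G$ such that $K$ and $G/L$ have odd order, and $L/K$ is one of the simple groups $\mathrm{PSL}_2(2^m)$, $\mathrm{Sz}(2^m)$, $\mathrm{PSU}_3(2^m)$, with $m\geqslant2$.

Each simple group in (b) contains a Klein four-group and acts doubly transitively on its Sylow 2-subgroups. The following consequence is known, and we include its short derivation.

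**Lemma 3.6.** *A group $G$ as in Bender's theorem is doubly transitive or has a transitive subgroup of odd order.*

*Proof.* The number of points is odd. So a Sylow 2-subgroup $P$ fixes a point, and this is the only fixed point of each involution $\iota\in P$. The stabilizer $H$ of this point therefore contains the normalizer $N_G(P)$ and every centralizer $C_G(\iota)$.

In case (a), let $O$ be the largest normal subgroup of odd order. By Burnside's transfer theorem in the cyclic case, and by the Brauer–Suzuki theorem [6] in the quaternion case, the involution $\iota$ of $P$ is central modulo $O$. The Frattini argument gives $G=O\,C_G(\iota)=OH$. Thus $O$ is transitive.

In case (b), $P$ contains a four-group, which acts on the odd order group $K$. So $K$ is generated by its intersections with the centralizers of three involutions of $P$. Hence $K\leqslant H$. Being normal, $K$ fixes every point, so $K=1$.

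The Frattini argument now gives $G=L\,N_G(P)=LH$, so $L$ is transitive. Its point stabilizer contains the maximal subgroup $N_L(P)$ and therefore equals it. Thus $L$ acts as it does on its Sylow 2-subgroups, that is, doubly transitively. $\square$

We can now prove the main theorem.

**Theorem 3.7.** *Let $A$ be a real or complex transitive frame with $N=2n-1$ rows of norm at most 1. If $A$ has full spark, then every transitive group of symmetries of $A$ contains a regular subgroup with cyclic Sylow subgroups. In all cases,*

$$\min_{|S|=n}\sigma_n(A_S)\leqslant15\exp\left(-\frac15\max\left\{N^{1/4},\ \sqrt{\frac{N}{\gcd(N,\varphi(N))}}\right\}\right). \tag{3.4}$$

*Proof.* If $A$ does not have full spark, the left side is zero. So assume that it does, and let $G$ be a transitive group of symmetries. By Theorem 3.3, it suffices to find a regular subgroup of $G$. If $n=2$, then $G$ contains a 3-cycle, which generates one.

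Let $n\geqslant3$. We first find a transitive subgroup $O$ of odd order. If $|G|$ is odd, take $O=G$. Otherwise, every involution fixes exactly one point by Lemma 3.4, and $G$ is not doubly transitive by Lemma 3.5. Lemma 3.6 then provides $O$.

Write $|O|=Nh$, where $h$ is the order of a point stabilizer. By Lemma 3.4, a stabilizer has no element whose order is a prime dividing $N$. Cauchy's theorem gives $\gcd(N,h)=1$.

The group $O$ is solvable by the Feit–Thompson theorem [9]. By Hall's theorem [12], it has a subgroup $Q$ of order $N$. Since $\gcd(N,h)=1$, this subgroup meets every point stabilizer trivially. Thus $Q$ is regular, and Theorem 3.3 with $M=N$ completes the proof. $\square$

**Remark 3.8.** Transitive full spark frames are plentiful. If $N$ is prime, every choice of $n$ frequencies gives a full spark harmonic frame, by Chebotarëv's theorem; see [1]. A frequency set closed under negation gives a frame unitarily equivalent to a real one. For prime $N$, the right side of (3.4) is $15e^{-\sqrt N/5}$.

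## 4. On applications

### 4.1. On stability of phase retrieval

For a real frame $A$, the lower Lipschitz bound of phase retrieval is

$$\rho(A)=\inf_{x\neq\pm y}\frac{\big\||Ax|-|Ay|\big\|}{\min(\|x-y\|,\|x+y\|)},$$

where $x,y\in\mathbb R^n$ and absolute values are taken coordinatewise.

**Corollary 4.1.** *Let $A$ be a real frame with rows of norm at most 1.*

1. *If $N=2n-1$ and $A$ is transitive, then $\rho(A)\leqslant15\exp(-N^{1/4}/5)$.*
2. *If $N=2n-1+r$ with $r\geqslant0$, and $A$ is an orbit of an abelian group as in Theorem 2.4, then $\rho(A)\leqslant2\sqrt N\exp\big(r/2-\sqrt{n/8}\big)$.*

*Proof.* We recall from [2] why $\rho(A)\leqslant\tau_r(A)$ when $N=2n-1+r$. Choose $S$ with $|S|=n+r$ and a unit vector $u$ with $\|A_Su\|=\tau_r(A)$. The other $n-1$ rows annihilate some unit vector $v$. Put $x=(u+v)/2$ and $y=(u-v)/2$. Then $\|x\pm y\|=1$, and

$$\big\||Ax|-|Ay|\big\|^2=\sum_{i=1}^N\min(|\mathbf a_iu|^2,|\mathbf a_iv|^2)\leqslant\tau_r(A)^2.$$

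Now apply Theorems 3.7 and 2.4, noting that $n(N-n)/(N-1)\geqslant n/2$ for $N\geqslant2n-1$. $\square$

In particular, real harmonic frames remain stretched exponentially unstable with as many as $\frac12\sqrt n$ measurements beyond the minimum.

### 4.2. On robustness to erasures

The proof of Theorem 2.2 identifies the badly conditioned subframe. It consists of whole cycles of a symmetry with large trace, together with one consecutive run in a further cycle.

For a harmonic frame of prime length $N$, both the retained rows and the erased rows form arithmetic progressions modulo $N$. The common difference is any $g\neq0$ at which the inner product of rows $0$ and $g$ has largest modulus. It can be found with one discrete Fourier transform.

### 4.3. On the remaining gap

Theorem 2.2 alone cannot give (1.2), even for harmonic frames. Let $N\equiv3\pmod4$ be prime, and let the frequencies be the squares modulo $N$, including zero. Then every nontrivial translation has trace of modulus exactly $\frac12\sqrt{N+1}$, so the trace inequality gives an exponent of order $\sqrt N$ and no more. We do not know whether the exponent $1/4$ in (1.4) can be raised to $1/2$ for all transitive frames. Our method gives no information about frames without symmetry.
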